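\documentclass[final,onefignum,onetabnum]{siamart220329}
\usepackage{amsfonts,amssymb,algorithmic}
\newsiamremark{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spans}{span}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\FF}{\mathcal F}
\newcommand{\UU}{\mathcal U}
\newcommand{\XX}{\mathcal X}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{Interior eigenpairs from fewer than $n$ matrix--vector products,
and a sharp threshold $n/2$ at the center of the Gaussian spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of matrix--vector products needed for interior eigenpairs of an
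$n\times n$ Hermitian matrix is studied in exact arithmetic, with other work
and storage not counted. A randomized subspace expansion is proposed that
deliberately creates spurious Ritz values at the target $\tau$. For uniformly
bounded matrices whose spectral distributions have a limit with no atom at
$\tau$, at most $(\gamma+o(1))n$ products give, with high probability, a
subspace of dimension $o(n)$ that contains to any inverse polynomial accuracy
all eigenvectors with eigenvalues within $n^{-1/20}$ of $\tau$. The constant
$\gamma$ is explicit. It is less than $1$ if the limit has mass on both sides
of $\tau$, and equals $1/2$ if the limit is symmetric about $\tau$. At the
center of the spectrum of the Gaussian unitary ensemble this is optimal:
a single eigenpair with residual $n^{-3}$ takes every algorithm
$(1/2-o(1))n$ products, whereas it takes Lanczos and unpreconditioned
Jacobi--Davidson methods $(1-o(1))n$.
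\end{abstract}

\section{Introduction}\label{sec:1}
Let $A\in\CC^{n\times n}$ be Hermitian, with orthonormal eigenvectors $x_i$ and
eigenvalues $\lambda_i$, labeled by their distance from a target
$\tau\in\mathbb R$:
\[
 |\lambda_1-\tau|\le|\lambda_2-\tau|\le\dots\le|\lambda_n-\tau| .
\]
We ask how many products $v\mapsto Av$ are needed to compute the first few
eigenpairs when $\tau$ lies well inside the spectrum.

The Jacobi--Davidson (JD) method of Sleijpen and van der Vorst \cite{SV} aims
its subspace expansion at $\tau$ by solving a correction equation. Much work
has gone into reducing the products spent on that equation. Jia and Li
\cite{JL} study how inaccurately it may be solved. Genseberger and Sleijpen
\cite{GS} restrict it to the complement of the whole search subspace. Huang's
JD-V method \cite{Huang}, our starting point, restricts it to the complement
of those Ritz vectors whose Ritz values are near $\tau$ and whose residuals are
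small. JD-V saves about half of the inner iterations on the interior problems
tested in \cite{Huang}, but uses more than $18n$ products on each of them.

Without a preconditioner, all these methods stay in the Krylov subspace of
their starting vector. They save storage, but for the same number of products
they cannot build a better subspace than the unrestarted Lanczos process, which
ignores $\tau$. Unrestarted Krylov methods are therefore the usual benchmark of
optimality; see Stathopoulos \cite{Sta}. The benchmark is expensive. As
Kuijlaars \cite{Kui} explains, Lanczos finds the central eigenvalues of an
evenly filled spectrum only after nearly $n$ steps, enough to read the whole
matrix. Can an expansion that is aimed at $\tau$ do better?

Existing lower bounds support the benchmark. Following Nemirovsky and Yudin,
Chou \cite{Chou} proves that Krylov information is optimal within a factor of
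about two among deterministic algorithms, in the worst case over an
orthogonally invariant class. For randomized algorithms, Simchowitz, El Alaoui,
and Recht \cite{SER} treat the largest eigenvalues. Braverman, Hazan,
Simchowitz, and Woodworth \cite{BHSW} show that estimating the smallest
eigenvalue of a Wishart matrix with probability tending to one takes
$(1-o(1))n$ products. Chewi et al.\ \cite{Chewi} reduce adaptive algorithms
with fewer than $\sqrt n$ products to block Krylov methods. Derezi\'nski,
Epperly, and Meyer \cite{DEM} build on this to show that Krylov solvers for
indefinite systems are optimal up to a constant when $n$ is large compared with
the condition number. These results leave open the cost of an interior
eigenpair when that cost is proportional to $n$.

We show that the benchmark can be beaten. Define
\begin{equation}\label{Gamma}
 \Gamma(A,\tau)=\frac n2+\frac1\pi\int_0^\infty
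 \bigg|\sum_{i=1}^n\frac{\lambda_i-\tau}{(\lambda_i-\tau)^2+y^2}\bigg|\,dy .
\end{equation}
This number is at most $n$, and it is $n/2$ for a spectrum symmetric about
$\tau$. Suppose that $\|A-\tau I\|\le1$ and that a bound $m=o(n)$ is known for
the number of eigenvalues within $n^{-1/50}$ of $\tau$. Then, with high
probability, $\Gamma(A,\tau)+o(n)$ products capture all eigenvectors with
$|\lambda_i-\tau|\le n^{-1/20}$ to any inverse polynomial accuracy
(Theorem~\ref{thm:main}). The matrix is otherwise arbitrary, and only the
algorithm is random. Like JD-V, the algorithm exploits Ritz values near $\tau$,
but it uses those with \emph{large} residuals, which are normally discarded as
spurious. It creates them on purpose, and each one saves a product.

We then prove lower bounds for the Gaussian unitary ensemble (GUE), whose
spectrum fills $[-2,2]$. To find one pair near $\tau\in(-2,2)$ with residual
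$n^{-3}$, Krylov methods with $o(n)$ starting vectors need
$(1-\tau^2/4-o(1))n$ products, and arbitrary algorithms need at least half as
many (Theorem~\ref{thm:lower}). Hence Krylov methods lose a constant factor for
all $|\tau|\le0.9$, a range containing more than half of the eigenvalues. At
$\tau=0$ the optimal number of products is $(1/2+o(1))n$, and Krylov methods
lose exactly a factor of two. To our knowledge, neither the separation nor this
threshold was known.

Section~\ref{sec:2} fixes the model and explains the idea.
Section~\ref{sec:3} presents the new expansion and counts its products.
Section~\ref{sec:4} computes the eigenvectors from it.
Section~\ref{sec:5} proves the lower bounds, and section~\ref{sec:6} concludes.

\section{The basic model and spurious Ritz values}\label{sec:2}
An \emph{algorithm} accesses $A$ only through products $Av$. Each $v$, and the
output, is a measurable function of earlier products and of a random seed.
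Arithmetic is exact, and only products are counted. An algorithm is of
\emph{Krylov type with $d$ starting vectors} if each vector that it multiplies
or outputs is a linear combination of $d\ge1$ initial vectors and of earlier
products. Restarted, block, and polynomially filtered Lanczos methods are of
this type, and so are unpreconditioned JD and JD-V.

We write $P_\VV$ for the orthogonal projector onto a subspace $\VV$ and
$B_\VV=P_\VV B|_\VV$ for the compression of $B$ to it. A scalar added to a
matrix stands for that multiple of the identity. The letters $c,C$ denote
positive constants, which are absolute in sections~\ref{sec:3} and~\ref{sec:4}.

Let $\VV$ be the span of the vectors multiplied so far. Suppose that $(\tau,z)$
is a Ritz pair from $\VV$, with residual $r=(A-\tau)z\perp\VV$. Then
\[
 r^*x_i=(\lambda_i-\tau)\,z^*x_i .
\]
If $r$ is not small, the wanted eigenvectors are nearly orthogonal to it, and
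there is no need to multiply $A$ by $r$. If all later expansion vectors are
orthogonal to $r$, then $(\tau,z)$ remains a Ritz pair. We may stop once such
residuals span $\VV^\perp$, that is, once
\begin{equation}\label{goal}
 \VV^\perp\subset(A-\tau)\VV .
\end{equation}
Condition \eqref{goal} describes a block antitriangular form, which Mastronardi
and Van Dooren \cite{MVD} compute from the entries of a symmetric matrix. Our
task is to reach it, up to a small perturbation, without seeing the block of
$A$ on $\VV^\perp$. The difficulty is that each vector has to be chosen before
its Rayleigh quotient is known.

\section{A new expansion by random pivots and freezing}\label{sec:3}
In the proofs of this section and the next, $\tau=0$, $\|A\|\le1$, and $n$
exceeds a sufficiently large absolute constant. Put
\begin{equation}\label{param}
 \delta=n^{-1/50},\qquad \eta=\delta^{5/2}=n^{-1/20},\qquad L=\delta^{-3}.
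\end{equation}
Let $m$ be an integer with $\delta n\le m\le n$ such that $A$ has at most $m$
eigenvalues in $(-\delta,\delta)$. By the minimax principle,
\begin{equation}\label{few}
 \text{a subspace on which $\|Ax\|<\delta\|x\|$ for $x\ne0$ has dimension at
 most $m$.}
\end{equation}

\subsection{The new expansion}
We maintain an orthogonal decomposition $\CC^n=\VV\oplus\WW\oplus\FF$ into the
search subspace, an \emph{active} subspace, and a \emph{frozen} subspace. On
$\WW$ we work with the Hermitian operator
\[
 S=A_\WW+M,
\]
where $M$ is known. A product with $S$ thus costs one product with $A$.
Algorithm~\ref{alg} applies symmetric Gaussian elimination to $S$ in random
directions. When elimination gives $M$ a large eigenvalue, the eigenvector is
frozen. This resembles a $2\times2$ pivot of Bunch and Kaufman \cite{BK},
except that the second column is never computed.

\begin{algorithm}[htbp]
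\caption{Expansion by random pivots and freezing.}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\VV=\FF=\{0\}$, $\WW=\CC^n$, $M=0$, and $\Delta=0$.
\WHILE{$\dim\WW>2m$}
\STATE Draw $v$ uniformly from the unit sphere of $\WW$. Compute $Av$,
 $a=v^*Sv$, and $\xi=Sv-av$.
\STATE \emph{Pivot.} Move $v$ from $\WW$ to $\VV$, and then set
 $M\leftarrow M_\WW-\xi\xi^*/a$.
\IF{$\|M\|>L$}
\STATE \emph{Freeze.} Take a unit $u\in\WW$ with $Mu=\mu u$ and $|\mu|=\|M\|$.
 Set $b=P_\VV Au$ and $\Delta\leftarrow\Delta+bb^*/\mu$. Move $u$ from $\WW$ to
 $\FF$, and then set $M\leftarrow M_\WW$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Since $A$ is Hermitian, $b$ is determined by the products already made. Each
pass therefore costs exactly one product. Write $\widetilde A=A+\Delta$, and
note that $\Delta=P_\VV\Delta P_\VV$.

\begin{theorem}\label{thm:struct}
Almost surely, no pivot $a$ vanishes, and the following hold before and after
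every pass.
\begin{enumerate}
\item[\rm(i)] $\|M\|\le L$ and $\|\Delta\|\le\eta$.
\item[\rm(ii)] $\FF\subset\widetilde A\VV$, and $Sw\in\widetilde A(w+\VV)$ for
every $w\in\WW$.
\item[\rm(iii)] $S$ has at most $m$ eigenvalues in $(-\delta/2,\delta/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims hold initially, and we use induction. At the start of a pass, (iii)
gives $S\ne0$, so $a\ne0$ almost surely.

(i) A Hermitian rank-one update of a matrix of norm at most $L$ has at most one
eigenvalue outside $[-L,L]$, and freezing removes it. Let $v_i$ be the vector
drawn in pass $i$. Let $u_l,b_l$ be the vectors $u,b$ of pass $l$, taken to be
zero if nothing is frozen. The matrix $(v_i^*b_l)$ is the upper triangular part
of $(v_i^*Au_l)$, which has norm at most one. Splitting a triangle into an
off-diagonal block and two triangles of half the size shows, by induction, that
triangular truncation increases the norm by a factor of at most $2+\log_2n$.
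Hence $\|\Delta\|\le(2+\log_2n)^2/L\le\eta$.

(ii) Pivoting replaces $S$ by its Schur complement $S'$, and
$S'w=S(w-v\xi^*w/a)$ for $w\perp v$. As $v$ joins $\VV$, (ii) is preserved.

Now consider freezing, and let $\widetilde A_+=\widetilde A+bb^*/\mu$, all other
symbols having their values just before this step. For $z\in\VV$ we have
$b^*z=u^*\widetilde Az$. If $\widetilde Az\in\FF$, then $b^*z=0$, so
$\FF\subset\widetilde A_+\VV$. Next choose $z\in\VV$ with
$\widetilde A(u+z)=Su$. Then
\[
 \widetilde Az=Su-Au=\mu u-b-P_\FF Au,\qquad b^*z=\mu,\qquad
 \widetilde A_+z=\mu u-P_\FF Au .
\]
Thus $u\in\widetilde A_+\VV$. Finally, let $w\in\WW$, $w\perp u$, and choose
$z\in\VV$ with $\widetilde A(w+z)=Sw$. Then $b^*w=0$ and
$b^*z=u^*(Sw-Aw)=u^*Mw=0$, so $\widetilde A_+(w+z)=Sw$. The new value of $Sw$
differs from this by a multiple of $u\in\widetilde A_+\VV$.

(iii) By (ii) there is a linear map $Z:\WW\to\VV$ with
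$\widetilde A(w+Zw)=Sw$, and $\|w+Zw\|\ge\|w\|$. If $\|Sw\|<\delta\|w\|/2$, then
$\|A(w+Zw)\|<(\delta/2+\eta)\|w+Zw\|$. Since $\eta\le\delta/2$, the claim
follows from \eqref{few}.
\end{proof}

\begin{remark}
By (ii), $\widetilde A_\VV$ has a kernel of dimension at least $\dim\FF$. So $A$
has at least $\dim\FF$ Ritz values from $\VV$ within $\eta$ of the target.
\end{remark}

\subsection{The number of products}
It remains to show that freezing is frequent. We prove that a smoothed version
of $\Gamma(S,0)$ decreases by almost one in every pass. The idea comes from the
$L^1$ estimate for conservation laws \cite{Kru}; spectra under random
compression are known to obey an equation of Burgers type \cite{ST}. The proof
below uses neither result.

Write $y=e^t$, and let a prime on a function of $t$ denote its derivative. For
a Hermitian $S$ of order $j$, put
\begin{equation}\label{gS}
 g_S(t)=\tr\frac{yS}{S^2+y^2}=-\im\frac{d}{dt}\log\det(S-\ii y).
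\end{equation}
A nonzero eigenvalue $\lambda$ contributes $\pm1/(2\cosh(t-\log|\lambda|))$, so
$|g_S'|\le j$ and $|g_S''|\le j$. Let $y_0=\delta^2$, $y_1=\delta^{-4}$,
$t_i=\log y_i$, and $J=[t_0,t_1]$. The length of $J$ is
$|J|=6\log(1/\delta)\le\log n$. Define
\[
 \Phi(S)=\frac j2+\frac1\pi\int_J\psi(g_S)\,dt,\qquad \psi(x)=\sqrt{x^2+n}.
\]

\begin{lemma}\label{lem:drift}
Condition on the state at the start of a pass, and let $j=\dim\WW>2m$. The
change $D$ of $\Phi(S)$ in this pass satisfies $|D|\le C\log n$ and
$\EE D\le-1+Cm/j$.
\end{lemma}

\begin{proof}
Let $S',M'$ be the values of $S,M$ after pivoting, and put $g=g_S$. We shall use
$\|S\|\le L+1$ and $\delta\le m/j$.

\emph{Step 1: the effect of pivoting.} Define
\[
 \omega(t)=v^*S(S-\ii y)^{-1}v=v^*\frac{S^2+\ii yS}{S^2+y^2}\,v .
\]
Since $\re\omega>0$, we may take $\phi=\arg\omega\in(-\pi/2,\pi/2)$. Expanding
$\det(S-\ii y+\ii yvv^*)$ in two ways gives
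$a\det(S'-\ii y)=\omega\det(S-\ii y)$. By \eqref{gS},
\[
 g_{S'}=g-\phi' .
\]
Moreover, $0\oplus S'=S-Svv^*S/a$ is a rank-one update of $S$, and the function
$\lambda\mapsto y\lambda/(\lambda^2+y^2)$ vanishes at $0$ and has total
variation $2$. Interlacing gives $|\phi'|\le2$. Set
\[
 \Xi=\int_J\big(\psi(g_{S'})-\psi(g)\big)\,dt+|\phi(t_1)| .
\]
We have $|\psi'|\le1$ and $\psi''=n/\psi^3\le n^{-1/2}$. Taylor's formula and
integration by parts yield
\begin{equation}\label{Xi}
 \Xi\le\big(|\phi|-\psi'(g)\phi\big)(t_1)+|\phi(t_0)|
 +\int_J\psi''(g)\,|g'|\,|\phi|\,dt+\frac{2|J|}{\sqrt n}.
\end{equation}

\emph{Step 2: $\EE\,\Xi\le Cm/j$.} We have $\EE\im\omega=g/j$. By
Theorem~\ref{thm:struct}(iii), $\EE\re\omega\ge2h$, where
\[
 h(t)=\frac{\delta^2}{4(\delta^2+4y^2)},\qquad
 h\ge\frac{\delta^{10}}{20}\ \text{ on }J,\qquad h(t_0)\ge\frac1{20}.
\]
For Hermitian $B$, the variance of $v^*Bv$ is at most $2\|B\|^2/j$. In
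particular, $\PP(\re\omega<h)\le C/(h\sqrt j)$. Let $\sigma\in[-1,1]$ be
nonrandom. The quantity $|\phi|-\sigma\phi$ is always at most $\pi$, and it is
at most $(|\im\omega|-\sigma\im\omega)/h$ when $\re\omega\ge h$. Therefore
\[
 \EE\big(|\phi|-\sigma\phi\big)\le\frac{|g|-\sigma g+C\sqrt n}{hj}.
\]
Take $\sigma=0$ and $\sigma=\psi'(g)$, and note that
$|g|-g\psi'(g)\le n/\psi(g)\le\sqrt n$. This gives
\begin{equation}\label{phi}
 \EE|\phi|\le\frac{C\psi(g)}{hj},\qquad
 \EE\big(|\phi|-\psi'(g)\phi\big)\le\frac{C\sqrt n}{hj}.
\end{equation}
So the first term of \eqref{Xi} has expectation at most
$C\delta^{-10}\sqrt n/j\le Cm/j$. Theorem~\ref{thm:struct}(iii) gives
$|g(t_0)|\le m/2+2\delta j\le3m$, so the second has expectation at most $Cm/j$.
For the third, observe that $\psi''\psi^2\le\sqrt n$ and
\[
 \int_J\psi''(g)\,g'^{\,2}\,dt
 =\big[\psi'(g)g'\big]_{t_0}^{t_1}-\int_J\psi'(g)g''\,dt\le j(2+|J|).
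\]
By \eqref{phi} and the Cauchy--Schwarz inequality, its expectation is at most
\[
 \frac{C}{\delta^{10}j}\int_J\psi''(g)\psi(g)|g'|\,dt
 \le\frac{Cn^{3/4}\log n}{\delta^{10}j}
 =\frac{Cn^{19/20}\log n}{j}\le\frac{Cm}{j}.
\]
The last term of \eqref{Xi} is at most $C\delta$.

\emph{Step 3: the boundary phase.} At $y=y_1$,
\[
 y|\im\omega|=\Big|a-v^*\frac{S^3}{S^2+y^2}v\Big|\ge|a|-\|S\|\re\omega,
 \qquad \re\omega\le\frac{\|Sv\|^2}{y^2}.
\]
Thus $|\tan\phi(t_1)|\ge y_1/\beta-\|S\|/y_1$, where
\[
 \beta=\|Sv\|^2/|a|=\|S-(0\oplus S')\|\le\|M'\|+3L .
\]
The functions $\arctan$ and $\arccot$ are $1$-Lipschitz, and $L/y_1=\delta$.
Hence
\begin{equation}\label{phase}
 |\phi(t_1)|\ge\arccot(\|M'\|/y_1)-5\delta .
\end{equation}
If nothing is frozen, then $\|M'\|\le L$ and $|\phi(t_1)|\ge\pi/2-6\delta$. In
this case
\[
 D=-\tfrac12+\tfrac1\pi\big(\Xi-|\phi(t_1)|\big)\le-1+\Xi/\pi+2\delta .
\]

\emph{Step 4: the effect of freezing.} Suppose that $u$ is frozen. Let $S''$ be
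the resulting operator and $r$ the projection of $Au$ onto the new active
subspace. Since $M'u=\mu u$,
\[
 \frac{\det(S'-\ii y)}{\det(S''-\ii y)}=(\mu-\ii y)(1+q),\qquad
 q=\frac{u^*Au-r^*(S''-\ii y)^{-1}r}{\mu-\ii y}.
\]
On $J$ we have $|q|\le(1+1/y)/L\le1/2$ and $|q'|\le(1+2/y)/L$. By \eqref{gS}
and \eqref{phase},
\[
 \int_J|g_{S''}-g_{S'}|\,dt\le\arccot\frac{|\mu|}{y_1}+\frac{2(|J|+2/y_0)}{L}
 \le|\phi(t_1)|+C\delta .
\]
The order of $S$ has dropped by two, so again $D\le-1+\Xi/\pi+C\delta$.

Step 2 now gives the bound on $\EE D$. The bound on $|D|$ follows from
$|\phi'|\le2$ and the last display.
\end{proof}

\begin{theorem}\label{thm:count}
With probability at least $1-1/(2n)$, Algorithm~\ref{alg} uses at most
$\Gamma(A,0)+Cm\log(en/m)$ products.
\end{theorem}

\begin{proof}
Let $k\le n$ be the number of passes, and let $D_l,j_l$ be the values of $D,j$
in pass $l$. By Azuma's inequality, $\sum_lD_l$ exceeds the sum of the
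conditional expectations by more than $m$ with probability at most
$\exp(-cm^2/(n\log^2n))\le1/(2n)$. Otherwise, since $\Phi\ge0$,
\[
 k\le\Phi(A)+m+Cm\sum_{l\le k}1/j_l .
\]
The $j_l$ are distinct integers in $(2m,n]$, and
$\Phi(A)\le\Gamma(A,0)+\sqrt n\log n$.
\end{proof}

\section{Computing the eigenvectors}\label{sec:4}
Algorithm~\ref{alg} reaches \eqref{goal} only approximately. We now show that
its output is nevertheless an excellent preconditioner for a shifted matrix, so
that high accuracy costs little more.

\subsection{A preconditioner from the expansion}

\begin{lemma}\label{lem:prec}
After Algorithm~\ref{alg} and at most $3m$ further products, we know an
orthogonal projector $Q$ and the matrix $\widehat A=A-QAQ$, and
\[
 \|Q(\widehat A-\ii\eta)^{-1}Q\|\le16\,n^{-1/100}.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:struct}(ii) we can find a matrix $Z$ with $\dim\FF$
orthonormal columns in $\VV$ such that $\widetilde AZ$ has range $\FF$. By
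\eqref{few}, at most $m$ singular values of $\widetilde AZ$ are below
$\delta/2$. Let $\UU\subset\FF$ be spanned by the left singular vectors of the
remaining ones, and set $Q=P_\UU$. Multiply $A$ by bases of $\WW$ and
$\FF\cap\UU^\perp$. Then $A(I-Q)$ is known, and so is $\widehat A$.

Take a unit $u\in\UU$, and put $x=(\widehat A-\ii\eta)^{-1}u$ and $f=Qx$. There
is $z\in\VV$ with $\widetilde Az=f$ and $\|z\|\le2\|f\|/\delta$. Since
$Az=\widehat Az$ and $z^*u=0$,
\[
 \|f\|^2=z^*(\widehat A+\Delta)x=z^*(\ii\eta+\Delta)x
 \le4\eta\|f\|\|x\|/\delta .
\]
Also $\eta\|x\|^2=|\im x^*u|\le\|f\|$. Combining the two inequalities gives
$\|f\|\le16\eta/\delta^2$.
\end{proof}

\subsection{The total cost}

\begin{theorem}\label{thm:main}
There are a randomized algorithm and an absolute constant $C$ with the
following property. Let $n\ge2$, let $A$ be Hermitian with $\|A-\tau I\|\le1$,
and suppose that at most $m$ eigenvalues satisfy $|\lambda_i-\tau|<n^{-1/50}$,
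where $m$ is an integer with $n^{49/50}\le m\le n$. Given $\tau$, $m$, and
$\eps\in(0,1)$, with probability at least $1-1/n$ the algorithm uses at most
\begin{equation}\label{cost}
 \Gamma(A,\tau)+Cm\bigg[\log\frac{en}{m}
 +\bigg(\frac{\log(n/\eps)}{\log n}\bigg)^2\,\bigg]
\end{equation}
products and returns a subspace $\XX$ of dimension at most $2m$, together with
$A|_\XX$, such that
\[
 \sin\angle(x,\XX)\le\eps\quad\text{for all nonzero }
 x\in\spans\{x_i:|\lambda_i-\tau|\le n^{-1/20}\}.
\]
\end{theorem}

\begin{proof}
For bounded $n$, read $A$ with $n$ products. Otherwise run Algorithm~\ref{alg},
apply Lemma~\ref{lem:prec}, and put $\widehat R=(\widehat A-\ii\eta)^{-1}$.
Define
\[
 F=\eta(A-\ii\eta)^{-1},\qquad
 \widetilde F=\eta\sum_{l=0}^{p}(-\widehat RQAQ)^l\widehat R .
\]
A product with $\widetilde F$ costs $p$ products with $A$. For $l\ge1$ the
$l$th summand has norm at most $\eta^{-2}(16n^{-1/100})^{l-1}$. Hence the series
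converges to $F$, and $\|\widetilde F-F\|\le2\eta^{-1}n^{-p/200}$.

Let $\Omega$ be an $n\times2m$ standard complex Gaussian matrix, and let $\XX$
be the range of $\widetilde F^q\Omega$. We argue as for randomized subspace
iteration \cite{HMT}. Let $X$ contain the $m'\le m$ eigenvectors with
$|\lambda_i|<\delta$; if $m'=0$, there is nothing to approximate. Since
$\EE\|(X^*\Omega)^+\|_F^2=m'/(2m-m')\le1$ and $\EE\|\Omega\|_F^2\le2n^2$, we have
$\|\Omega\|\,\|(X^*\Omega)^+\|\le n^3$ with probability at least $1-1/(2n)$.

Let $x$ be a unit vector in the stated span, so that $\|F^{-q}x\|\le2^{q/2}$.
The vector $z=\Omega(X^*\Omega)^+X^*F^{-q}x$ satisfies $XX^*z=F^{-q}x$ and
$\|z\|\le2^{q/2}n^3$. We have $\|F\|\le1$, and $F$ has norm at most
$\eta/\delta$ on the orthogonal complement of the range of $X$. If
$\|\widetilde F-F\|\le1$, it follows that
\[
 \|\widetilde F^qz-x\|\le2^{q/2}n^3
 \big((\eta/\delta)^q+q2^q\|\widetilde F-F\|\big).
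\]
Since $\eta/\delta=n^{-3/100}$, this is at most $\eps$ for
$q=\lceil C_1\log(n/\eps)/\log n\rceil$ and $p=C_2q$, with suitable absolute
integers $C_1,C_2$. Forming $\XX$ and $A|_\XX$ takes at most $2m(pq+1)$
products. Theorem~\ref{thm:count} now gives \eqref{cost}.
\end{proof}

\begin{remark}\label{rem:extract}
Extraction needs no further products. For each $\lambda_i$ in the window, some
unit $x\in\XX$ has $\|(A-\lambda_i)x\|\le2\eps$, so such pairs are found by
minimizing residuals over $\XX$. If $\lambda_\ell$ is in the window and
$|\lambda_\ell-\tau|<|\lambda_{\ell+1}-\tau|$, one can also take the
$\ell$-dimensional subspace of $\XX$ on which $(A-\tau)^2$ has least trace. Its
canonical angles $\Theta$ with $\spans\{x_1,\dots,x_\ell\}$ satisfy
\[
 \big((\lambda_{\ell+1}-\tau)^2-(\lambda_\ell-\tau)^2\big)\|\sin\Theta\|_F^2
 \le\ell\eps^2 .
\]
Indeed, for any $\ell$-dimensional subspace, the excess of the trace over
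$\sum_{i\le\ell}(\lambda_i-\tau)^2$ lies between the left-hand side and
$\|\sin\Theta\|_F^2$.
\end{remark}

\begin{remark}
For real symmetric $A$, draw real vectors in Algorithm~\ref{alg}. The proofs of
section~\ref{sec:3} are unchanged, and complex arithmetic in this section only
alters $C$. Thus Theorem~\ref{thm:main} also holds with real products.
\end{remark}

\begin{corollary}\label{cor:limit}
Let $A_n$ be Hermitian of order $n$ with $\|A_n-\tau I\|\le1$. Suppose that the
empirical spectral distributions $\nu_n$ of $A_n-\tau I$ converge weakly to
$\nu$, and that $\nu(\{0\})=0$. Then $m=o(n)$ is admissible in
Theorem~\ref{thm:main}. For such $m$, and $\eps$ a fixed negative power of $n$,
the bound \eqref{cost} equals $(\gamma+o(1))n$, where
\[
 \gamma=\frac12+\frac1\pi\int_0^\infty
 \bigg|\int\frac{\lambda\,d\nu(\lambda)}{\lambda^2+y^2}\bigg|\,dy .
\]
Let $\nu_\pm$ be the masses of $\nu$ on the positive and negative half-lines.
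\begin{enumerate}
\item[\rm(i)] If $\nu_+\nu_->0$, then $\gamma<1$.
\item[\rm(ii)] If $\nu$ is symmetric about $0$, then $\gamma=1/2$.
\item[\rm(iii)] If $\nu$ has a unimodal density that is symmetric about some
point, then $\gamma=\max\{\nu_+,\nu_-\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\nu(\{0\})=0$, we have $\nu_n([-\delta,\delta])\to0$. In
$\Gamma(A_n,\tau)/n$, the integral over $y\ge s>0$ converges by dominated
convergence. The integral over $y\le s$ is at most
$\int\arccot(|\lambda|/s)\,d\nu_n$, whose limit tends to $0$ with $s$. This
gives the formula for $\gamma$.

As $\int_0^\infty|\lambda|/(\lambda^2+y^2)\,dy=\pi/2$ for $\lambda\ne0$, (i)
follows from the strict triangle inequality. In case (ii) the inner integral
vanishes. In case (iii), if $\varrho$ is the density, then
$\varrho(\lambda)-\varrho(-\lambda)$ does not change sign for $\lambda>0$. So the
inner integral does not change sign, and the outer one is
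$\frac\pi2|\nu_+-\nu_-|$.
\end{proof}

\section{Lower bounds for Gaussian matrices}\label{sec:5}
Let $G$ be an $n\times n$ GUE matrix, with density proportional to
$\exp(-\frac n2\tr G^2)$. We use the following standard facts
\cite{PS,ESY}. With probability tending to one, $\|G\|\le3$. The spectral
distribution of $G$ tends to the semicircle law $\nu_{\rm sc}$ on $[-2,2]$. This
law remains valid near a fixed $\tau\in(-2,2)$ at all scales of at least
$n^{-1/10}$, both for eigenvalue counts and for the Stieltjes transform. The
eigenvalues form a determinantal process with kernel
$\sum_{l<n}\varphi_l(x)\varphi_l(y)$, where the $\varphi_l$ are the orthonormal
Hermite functions for the weight $e^{-nx^2/2}$.

The proof has the following plan. After too few products, the unseen block of
$G$ can still move an eigenvalue through any given point near $\tau$. If the
algorithm had already located an eigenvalue, the two could collide. This
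contradicts level repulsion.

\subsection{The unseen block}
Let $G'$ be distributed as a $j\times j$ principal submatrix of $G$. Let $\CC_+$
be the open upper half-plane. For a $j\times j$ matrix $K$, write
$\im K=(K-K^*)/(2\ii)$ and $f_K(\zeta)=n^{-1}\tr(K-\zeta)^{-1}$. The next lemma
is proved by the usual Gaussian integration by parts \cite{PS}. Its second part
adapts the moment method for loop equations; see Bourgade, Mody, and Pain
\cite{BMP}.

\begin{lemma}\label{lem:ibp}
Let $K$ be nonrandom with $\im K\preceq-w$, where $0<w\le1$. Put
$R=(K+G')^{-1}$, $s=n^{-1}\tr R$, and $\hat s=\EE s$.
\begin{enumerate}
\item[\rm(i)] For every unit vector $v$,
\[
 \EE|s-\hat s|+|f_K(\hat s)-\hat s|+\EE\big(\im s\,\im v^*Rv-1\big)_+
 \le Cn^{-1/2}w^{-4}.
\]
\item[\rm(ii)] For every compact $\mathcal D\subset\CC_+$,
$\EE\big[|f_K(s)-s|^2\mathbf 1_{s\in\mathcal D}\big]\le C_{\mathcal D}(nw)^{-2}$.
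\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|R\|\le1/w$ and $w\|R\|_F^2\le n\im s$. Let $T(\zeta)$ be a smooth
matrix function, bounded together with its first derivatives. Apply the rule
$\EE[G'_{ab}f]=n^{-1}\EE[\partial f/\partial G'_{ba}]$ to $T(s)G'R$, and use
$G'R=I-KR$. This gives
\begin{equation}\label{ibp}
 \EE\big[T(s)\big(I-(K-s)R\big)\big]
 =-n^{-2}\,\EE\big[\partial T(s)R^3+\bar\partial T(s)(R^*)^2R\big].
\end{equation}

(i) Both $s$ and $v^*Rv$ are $w^{-2}$-Lipschitz functions of $G'$ in the
Frobenius norm. By the Gaussian Poincar\'e inequality, their standard deviations
are at most $\sigma=Cn^{-1/2}w^{-2}$. Taking $T=I$ in \eqref{ibp} gives
$\|(K-\hat s)\EE R-I\|\le\sigma/w$. Since
$\|(K-\hat s)^{-1}\|\le1/(w+\im\hat s)$, we obtain
\[
 |f_K(\hat s)-\hat s|\le\sigma/w^2,\qquad \im\hat s\,\|\EE R\|\le1+\sigma/w .
\]
Replacing $s$ and $v^*Rv$ by their means changes $\im s\,\im v^*Rv$ by at most
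$2\sigma/w$ in $L^1$. This proves (i).

(ii) Let $\chi\ge0$ be smooth, compactly supported in $\CC_+$, and equal to one
on $\mathcal D$. Take
$T(\zeta)=\chi(\zeta)\,\overline{(f_K(\zeta)-\zeta)}\,(K-\zeta)^{-1}$. Its first
derivatives are bounded in norm in terms of $\chi$ alone. Apply $n^{-1}\tr$ to
\eqref{ibp}. The left-hand side becomes $\EE[\chi(s)|f_K(s)-s|^2]$. On the right,
$R^3$ and $(R^*)^2R$ have trace norm at most $n\im s/w^2$, and $\im s$ is
bounded on the support of $\chi$.
\end{proof}

\begin{lemma}\label{lem:nogap}
For every $\beta>0$ there are $\rho,\kappa,n_0>0$ with the following property.
Let $n\ge n_0$, and let $M$ be Hermitian of order $j\le n$. If
\begin{equation}\label{fixed}
 |f_M(\zeta)-\zeta|\le\rho\quad\text{for some $\zeta$ with }\im\zeta\ge\beta,
\end{equation}
then $M+G'$ has an eigenvalue in $[-\kappa/n,\kappa/n]$ with probability at
least $1/2$.
\end{lemma}

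\begin{proof}
Otherwise there is a sequence of counterexamples with $\rho\to0$ and
$\kappa,n\to\infty$. Since $|f_M(z)|\le1/\im z$, we may assume that
$\zeta\to\zeta_*\in\CC_+$ and that $f_M\to f$ locally uniformly on $\CC_+$. Then
$f(\zeta_*)=\zeta_*$, and $f$ maps $\CC_+$ into itself. For $w\ge0$ the map
$z\mapsto f(z+\ii w)$ is not the identity, so by the Schwarz lemma it has at most
one fixed point in $\CC_+$.

Let $\mathcal D_1$ and $\mathcal D_2$ be the open discs about $\zeta_*$ of radii
$1$ and $2$ in the metric $|dz|/\im z$, and let
$\mathcal D=\overline{\mathcal D_2}\setminus\mathcal D_1$. There are $c>0$ and
$w_0\in(0,1]$ such that $|f(z+\ii w)-z|\ge c$ for $z\in\mathcal D$ and
$0\le w\le w_0$. By the argument principle, $f(z+\ii w_0)=z$ has a solution in
$\mathcal D_1$. It has no other solution with $\im z\ge0$.

Put $s(w)=n^{-1}\tr(M+G'-\ii w)^{-1}$. By Lemma~\ref{lem:ibp}(i), $s(w_0)$ tends
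to this solution in probability. By Lemma~\ref{lem:ibp}(ii), for large $n$,
\[
 \PP\big(s(w)\in\mathcal D\big)\le C(nw)^{-2},\qquad 0<w\le w_0 .
\]
The Schwarz--Pick lemma shows that $s(w)$ and $s(w/2)$ are at distance at most
$\log2<1$. The sequence $s(2^{-l}w_0)$ therefore cannot leave $\mathcal D_1$
without entering $\mathcal D$. Summing the probabilities, we find a constant
$\kappa_1$ such that, for large $n$ and with probability at least $3/4$,
$s(2^{-l}w_0)\in\mathcal D_1$ for all $l\ge0$ with $2^{-l}w_0\ge\kappa_1/n$.

Let $w<2\kappa_1/n$ be the least of these scales. On the event just described,
$\im s(w)\ge e^{-2}\im s(16w)$. If $M+G'$ had no eigenvalue in $[-16w,16w]$, a
termwise comparison would give $\im s(w)\le\frac18\im s(16w)$, which is
impossible because $e^2<8$. So there is an eigenvalue of modulus at most
$32\kappa_1/n$ with probability at least $3/4$, a contradiction.
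\end{proof}

\begin{lemma}\label{lem:repel}
For every $s>0$, the probability that $G$ has two eigenvalues at distance at
most $s$ is at most $Cn^5s^3$.
\end{lemma}

\begin{proof}
The differentiation formula for Hermite functions gives
$\|\varphi_l'\|_{L^2}\le Cn$ and $\|\varphi_l''\|_{L^2}\le Cn^2$ for $l<n$. Hence
$\sup|\varphi_l'|^2\le Cn^3$. Let $\varphi=(\varphi_l)_{l<n}$. The two-point
correlation function is the Gram determinant of $\varphi(x)$ and $\varphi(y)$, so
it is at most
\[
 \|\varphi(x)\|^2\|\varphi(y)-\varphi(x)\|^2\le Cn^4\|\varphi(x)\|^2(x-y)^2 .
\]
Integrate over $|x-y|\le s$.
\end{proof}

\subsection{The thresholds}

\begin{theorem}\label{thm:lower}
Fix $\tau\in(-2,2)$ and $\alpha>0$, and let $\eta_n\to0$. Suppose that a
randomized algorithm makes at most $\alpha n$ products with $G$ and outputs
$\theta\in\mathbb R$ and a unit vector $x$. Assume that either
\begin{enumerate}
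\item[\rm(i)] $\alpha<\frac12(1-\tau^2/4)$, or
\item[\rm(ii)] $\alpha<1-\tau^2/4$ and the algorithm is of Krylov type with
$d=o(n)$ starting vectors.
\end{enumerate}
Then the probability that $|\theta-\tau|\le\eta_n$ and
$\|Gx-\theta x\|\le n^{-3}$ tends to zero.
\end{theorem}

\begin{proof}
\emph{Step 1: reductions.} Put $\eps=n^{-3}$. Fixing the seed, we may assume that
the algorithm is deterministic. Add a product with $x$, orthonormalize the
vectors that are multiplied, and drop redundant ones. Then pad to exactly
$k=\lfloor\alpha n\rfloor+1$ orthonormal vectors $v_1,\dots,v_k$, with span
$\VV\ni x$. We pad from the span of earlier vectors and products whenever
possible, so that $\dim(\VV+G\VV)\le k+d$ in case (ii).

Let $Q_l$ project onto the orthogonal complement of $v_1,\dots,v_l$, and put
$Q=Q_k$. Given the first $l$ products, the compression of $G$ to the range of
$Q_l$ is distributed as a principal submatrix of order $n-l$. This well-known
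fact (compare \cite{SER,BHSW}) follows by induction from unitary invariance and
the independence of the entries. Let $G'$ be this block for $l=k$, and put
$j=n-k$.

Success is determined by the $k$ products. On success, replace $\theta$ by
$x^*Gx$. This moves $\theta$ by at most $\eps$ and does not increase the norm of
$r=Gx-\theta x$. Put $G_1=G-rx^*-xr^*$. Then
\[
 G_1x=\theta x,\qquad\|G_1-G\|\le\eps,\qquad QG_1Q=QGQ .
\]
Choose $\theta_1\in(\theta,\theta+\eps]$ outside the spectrum of $(G_1)_\VV$. The
Schur complement of $G_1-\theta_1$ onto $\VV^\perp$ is $M+G'$, where
\begin{equation}\label{Mdef}
 M=-\theta_1-Y\big((G_1)_\VV-\theta_1\big)^{-1}Y^*,\qquad Y=QG_1|_\VV .
\end{equation}
The matrix $M$ is determined by the $k$ products. We claim that there is
$\beta>0$ such that, for every fixed $\rho>0$, the probability of success without
\eqref{fixed} tends to zero.

\emph{Step 2: the claim in case} (ii). Here $M+\theta_1$ has rank at most $d+1$.
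Take $\zeta=-\theta_1/2+\ii(j/n-\theta_1^2/4)^{1/2}$, which solves
$(j/n)/(-\theta_1-\zeta)=\zeta$. Then
$\im\zeta\to(1-\alpha-\tau^2/4)^{1/2}>0$ and $f_M(\zeta)=\zeta+O(d/n)$.

\emph{Step 3: the claim in case} (i). Let $w=n^{-1/10}$, $z=\tau+\ii w$, and
$s_l=n^{-1}\tr Q_l(G-z)^{-1}$. Given the first $l$ products, the Schur complement
formula shows that the compression $R_l$ of $(G-z)^{-1}$ to the range of $Q_l$
has the form in Lemma~\ref{lem:ibp}, with a known matrix $K_l$. The vector
$v_{l+1}$ is also known. Since $s_l-s_{l+1}=n^{-1}v_{l+1}^*R_lv_{l+1}$,
\[
 (\im s_l)^2-(\im s_{l+1})^2\le\frac2n\,\im s_l\,\im v_{l+1}^*R_lv_{l+1}.
\]
Sum over $l<k$ and use Lemma~\ref{lem:ibp}(i). As $(\im s_0)^2\to1-\tau^2/4$,
\[
 (\im s_k)^2\ge1-\tau^2/4-2\alpha-o(1)\quad\text{in probability}.
\]
Let $\zeta$ be the conditional mean of $s_k$ given all $k$ products, and put
$\beta=\frac12(1-\tau^2/4-2\alpha)^{1/2}$. By Lemma~\ref{lem:ibp}(i) again, with
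probability tending to one,
\[
 \im\zeta\ge\beta,\qquad f_{K_k}(\zeta)=\zeta+o(1),\qquad|\zeta|\le2/\beta .
\]

It remains to replace $K_k$ by $M$. Put
\[
 B=G-QGQ-z-\zeta Q,\qquad B_1=G_1-QGQ-\theta_1-\zeta Q .
\]
Both are invertible, and $\|B-B_1\|=o(1)$ on success. The compressions of
$B^{-1}$ and $B_1^{-1}$ to $\VV^\perp$ are $(K_k-\zeta)^{-1}$ and
$(M-\zeta)^{-1}$, each of norm at most $1/\beta$. Fix $\sigma\in(0,1)$. If a unit
vector $u$ has $\|Bu\|\le2\sigma$, then
$\beta\|Qu\|^2\le|\im u^*Bu|\le2\sigma$. For large $n$ and $\|G\|\le3$, this
implies $\|(G-\tau)u\|\le C_\beta\sqrt\sigma$. By the semicircle law, with
probability tending to one, each of $B$ and $B_1$ has at most
$C_\beta\sqrt\sigma\,n$ singular values below $\sigma$. Thus
$B^{-1}-B_1^{-1}=B^{-1}(B_1-B)B_1^{-1}$ has at most $2C_\beta\sqrt\sigma\,n$
singular values above $\|B-B_1\|/\sigma^2$. The same holds for its compression,
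whose norm is at most $2/\beta$. Therefore
\[
 |f_{K_k}(\zeta)-f_M(\zeta)|\le o(1)+4C_\beta\sqrt\sigma/\beta .
\]
Since $\sigma$ is arbitrary, the claim follows.

\emph{Step 4: a collision.} Take $\rho,\kappa$ from Lemma~\ref{lem:nogap}, and
let $p$ be the probability that the algorithm succeeds and \eqref{fixed} holds.
By the claim, it suffices to show that $p\to0$. Given products in this event,
with probability at least $1/2$ there is $t_*\in[-\kappa/n,\kappa/n]$ for which
$M+G'+t_*$ is singular. Then $\theta_1$ is an eigenvalue of $G_1+t_*Q$. So is
$\theta\ne\theta_1$, because $Qx=0$. Let $\mathcal E$ be the set of Hermitian
matrices with two eigenvalues, counted with multiplicity, at distance at most
$5\eps$. Weyl's inequality gives $G+tQ\in\mathcal E$ for $|t-t_*|\le\eps$. Hence
\begin{equation}\label{average}
 \eps p\le\int_{-2\kappa/n}^{2\kappa/n}\PP(G+tQ\in\mathcal E)\,dt .
\end{equation}
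(Averaging over a scalar shift goes back to Wegner \cite{Weg}.) Given the
products, the law of $G'+t$ has density $\exp(nt\tr G'-njt^2/2)$ with respect to
that of $G'$. The fourth moment of this density is
$\exp(6njt^2)\le\exp(24\kappa^2)$. H\"older's inequality and
Lemma~\ref{lem:repel} give
\[
 \PP(G+tQ\in\mathcal E)\le C_\kappa\,\PP(G\in\mathcal E)^{3/4}
 \le C_\kappa'(n^5\eps^3)^{3/4}=C_\kappa'\eps .
\]
By \eqref{average}, $p=O(1/n)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $\tau\in(-2,2)$. Consider the task of finding $\theta$ and a unit $x$ with
$|\theta-\tau|\le n^{-1/20}$ and $\|Gx-\theta x\|\le n^{-3}$, with probability
tending to one.
\begin{enumerate}
\item[\rm(i)] For $\tau=0$, the least number of products is $(1/2+o(1))n$. Among
algorithms of Krylov type with $o(n)$ starting vectors it is $(1+o(1))n$.
\item[\rm(ii)] In general, $(\nu_{\rm sc}([-2,|\tau|])+o(1))n$ products suffice.
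For $|\tau|\le0.9$ the leading constant is strictly less than the Krylov lower
bound $1-\tau^2/4$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $(G-\tau)/5$ with target $0$, $\eps=n^{-4}$, and
$m=\lceil Cn^{49/50}\rceil$. With probability tending to one its hypotheses hold
and $G$ has an eigenvalue within $n^{-1/20}$ of $\tau$. The upper bounds follow
from Remark~\ref{rem:extract} and Corollary~\ref{cor:limit}(iii). For
$|\tau|\le0.9$ we have $\nu_{\rm sc}([-2,|\tau|])<0.78$ and $1-\tau^2/4>0.79$.
The lower bounds are Theorem~\ref{thm:lower}, and $n$ Lanczos steps determine
$G$ almost surely.
\end{proof}

\begin{remark}
An algorithm of Krylov type can return the best pair available in its subspace.
Theorem~\ref{thm:lower}(ii) therefore applies to every vector in a Krylov
subspace of dimension $\alpha n$ whose starting vector is independent of $G$. No
choice of correction equation, inner tolerance, shift, restart, or extraction
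lets an unpreconditioned JD method avoid it.
\end{remark}

\section{Conclusions}\label{sec:6}
Spurious Ritz values can be used to save matrix--vector products. When only
$o(n)$ eigenvalues lie very close to the target, the new expansion captures the
nearest eigenvectors with $\Gamma(A,\tau)+o(n)$ products, which is $n/2+o(n)$ for
a spectrum symmetric about the target. At the center of the GUE spectrum this is
optimal among all algorithms and is half of what Krylov methods need.

These results count products only. The algorithm stores on the order of $n$
vectors and does dense linear algebra, so it does not replace JD-V for sparse
matrices. Its error terms have not been optimized, and the bounds are informative
only for very large $n$. We have not analyzed rounding errors or run numerical
experiments. For $\tau\ne0$ our upper and lower bounds for the GUE do not meet,
and the exact threshold remains open.

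\end{document}
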